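# SUBGRADIENTS OF A CONVEX FUNCTION ALONG ALMOST FLAT SURFACES

Claude

*Autonomous unpublished manuscript*

Let $h$ be a lower semicontinuous convex function on a real Banach space $E$, finite on a relatively open convex piece of a finite-dimensional flat. It is shown that any compact part of this piece can be moved into the set where $h$ has subgradients, by a displacement whose size and Lipschitz constant are arbitrarily small. The same holds for the conjugate function, with subgradients in $E$. Consequently every finite-dimensional subspace of $E^*$ can be bent into the set of norm-attaining functionals by a map arbitrarily close to the identity in Lipschitz norm. The map cannot in general be continuously differentiable: for a suitable norm on $c_0$, every $C^1$ curve of nonzero norm-attaining functionals lies on a ray.

The main step is a Brøndsted–Rockafellar theorem for functions depending semiconvexly on finitely many real parameters, in which the point obtained is a Lipschitz function of the parameters.

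---

Throughout, $(Y,X)$ is either $(E,E^*)$ or $(E^*,E)$, and $x(y)$ denotes the pairing. A function $f:Y\to(-\infty,\infty]$ is *closed* if it is proper, convex and $\sigma(Y,X)$-lower semicontinuous. A *subgradient* of $f$ at $y$ is an $x\in X$ such that
$$f(y')\ge f(y)+x(y'-y)\qquad\text{for all }y'\in Y,$$
and $\partial f(y)$ is the set of these. Thus the norm of $E^*$ has a subgradient precisely at the norm-attaining functionals.

By the theorems of Bishop and Phelps [1] and Brøndsted and Rockafellar [3], subgradients exist on a dense subset of the effective domain. Taylor [16] showed that a tangent line to the graph is almost contained in a hyperplane supporting the epigraph at a nearby point. Refinements are due to Borwein [2] and Lassonde [10]. These results produce one point at a time, and flat families of such points need not exist. Godefroy [8, Problem III] asked whether the norm-attaining functionals always contain a two-dimensional subspace. Rmoutil [13], using a space of Read [12], showed that they do not, and stronger examples appear in [9] and [11]. On the positive side, parametric variational principles [7, 17] give continuous families, and with them connectedness properties of support points and support functionals [5, 6]. They do not give Lipschitz bounds.

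We show that a whole flat piece, of any finite dimension, can be corrected at once while remaining almost flat (Theorem 2). As far as we know this is new already for segments. Corollary 1 answers the Lipschitz form of Godefroy's question affirmatively in every finite dimension, and Theorem 3 answers the $C^1$ form negatively.

We use three standard facts about a closed function $f$.

(A) If $f+\mu_0\|\cdot\|$ is bounded below and $\mu>\mu_0$, the *envelope*
$$f^\mu(y)=\inf_{y'}\{f(y')+\mu\|y-y'\|\}$$
is the supremum of the affine minorants of $f$ with slopes in $X$ of norm at most $\mu$. This is Fenchel duality. So $f^\mu$ is closed and $\mu$-Lipschitz, and it increases to $f$ as $\mu\to\infty$.

(B) If $x\in\partial f^\mu(y)$ and $\|x\|<\mu$, then $f^\mu(y)=f(y)$ and $x\in\partial f(y)$. Indeed, every minimizing sequence in (A) then tends to $y$.

(C) If $N$ is convex, and near $y$ is the maximum of finitely many affine functions with slopes in $X$, then each element of $\partial(f+N)(y)$ is the sum of an element of $\partial f(y)$ and a convex combination of those slopes.

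A *scale* on $\mathbb R^k$ is a $\frac14$-Lipschitz function $r\ge0$ with bounded support which is smooth on $\Omega_r=\{r>0\}$ and satisfies $|D^2r|\le1/r$ there. We write $B_r(t)$ for the closed ball with centre $t$ and radius $r(t)$. Whitney partitions of unity [15, Ch. VI] give the following, with $C$ depending only on $k$. For each 1-Lipschitz $d\ge0$ with bounded support there is a scale with $d/C\le r\le d$. An $l$-Lipschitz map $f$ into a Banach space has a *smoothing* $\bar f$ at scale $r$, which is $Cl$-Lipschitz and satisfies
$$\|\bar f-f\|\le Clr,\qquad \|D^2\bar f\|\le Cl/r\ \text{ on }\Omega_r .$$
The construction of $\bar f$ near $t$ uses only $f|B_r(t)$.

A function $\Phi(t,y)$ is *$\Lambda$-semiconvex* on a convex set if $\Phi(t,y)+\Lambda|t|^2$ is convex there. If $\Phi$ is also $l$-Lipschitz in $y$, substituting $y+q(t)$ for $y$ increases $\Lambda$ by at most $l\sup\|D^2q\|$.

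Let $\eta,b>0$. We call $\Phi:\Omega_r\times Y\to\mathbb R$ *$(\eta,b)$-normal* if, for all $t\in\Omega_r$ and $R>0$, the function $\Phi(t,\cdot)$ is closed and $8b$-Lipschitz, $\Phi$ is $(\eta r(t)+bR)/r(t)^2$-semiconvex on $B_r(t)\times\{\|y\|\le R\}$, and
$$\Phi(t,0)\le\eta r(t),\qquad \Phi(t,y)\ge-\eta r(t)-\tfrac12b\|y\|. \tag{1}$$
The following statement will be proved by induction.

**P(k).** *There is a constant $C_k$ such that, for every scale $r$ on $\mathbb R^k$ and every $(\eta,b)$-normal $\Phi$, there is $p:\mathbb R^k\to Y$ with*
$$\operatorname{Lip}p\le C_k\eta/b,\qquad \|p\|\le C_k\eta r/b,$$
*for which $\Phi(t,\cdot)$ has a subgradient of norm at most $4b$ at $p(t)$, for every $t\in\Omega_r$.*

For $k=0$, (A) and (1) give an affine minorant with slope of norm at most $b$ which is within $3\eta r$ of $\Phi$ at $0$. So P(0) follows from [3]. For $k>0$ the obstacle is the set where the function $\inf_y[\Phi(t,y)+b\|y\|]$ has corners. We treat this set first, using P(j) for $j<k$ in the following local form.

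LEMMA 1. *Assume P(j). There is $K$, depending only on $j$, with the following property. Let $r_0$ be a scale on $\mathbb R^j$, let $r=\kappa r_0$ with $0<\kappa\le1/K$, let $S\subset\Omega_r$, and put $S^+=\bigcup_{t\in S}B_{r_0}(t)$. Let $m:S^+\to\mathbb R$ and $\Psi:S^+\times Y\to\mathbb R$ satisfy*
$$\Psi(t,0)\le m(t)+\eta r(t),\qquad \Psi(t,y)\ge m(t)-\eta r(t)-\tfrac12b\|y\|,$$
*with $\Psi(t,\cdot)$ being $5b$-Lipschitz and $\sigma(Y,X)$-lower semicontinuous on bounded sets. Whenever $B_r(t)\subset S^+$, suppose that $m$ is $\eta$-Lipschitz on $B_r(t)$ and that $\Psi$ is $\eta/r(t)$-semiconvex on $B_r(t)\times\{b\|y\|\le K\eta r(t)\}$.*

*Then there is $p:\mathbb R^j\to Y$, with $\operatorname{Lip}p\le K\eta/b$ and $\|p\|\le K\eta r/b$, such that for each $t\in S$ some $x\in X$ with $\|x\|\le4b$ satisfies*
$$\Psi(t,y)\ge\Psi(t,p(t))+x(y-p(t))\quad\text{for }y\text{ near }p(t). \tag{2}$$

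*Proof.* Take a smooth $\chi:\Omega_r\to[0,1]$, equal to 1 on $S$ and to 0 outside $\bigcup_{t\in S}B_{r_0/2}(t)$, with $|D^i\chi|\le Cr_0^{-i}$ for $i=1,2$. Near its support let $\bar m$ be the smoothing of $m$ at scale $r$, with $|\bar m-m|\le(C_0-1)\eta r$. For a constant $K_0\ge C_0$ put
$$\Phi=\max\{\Psi-\bar m-C_0\eta r(1-\chi),\ \ 8b\|y\|-K_0\eta r\chi\}.$$
The first entry is at most $C_0\eta r\chi+5b\|y\|$. Hence $\Phi$ equals the second entry where $b\|y\|\ge K_0\eta r$, and also where $\chi=0$. In particular $\Phi$ extends to $\Omega_r\times Y$.

Convexity is a local property, and $|D^2(r\chi)|\le C\kappa^2/r$. So if $K\ge2K_0$, then $\Phi$ is $(C\eta,b)$-normal, with $C$ independent of $K_0$. (When $Y=E^*$, closedness follows from the Krein–Šmulian theorem.) P(j) gives $p$ with $b\|p\|\le C\eta r$. If $K_0$ is large, the first entry is strictly the larger near $(t,p(t))$ for $t\in S$, and (2) follows. ∎

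From now until Theorem 1, fix $k\ge1$ and assume P(j) for all $j<k$.

Call $\Phi:\Omega_r\times Y\to\mathbb R$ *$a$-regular* if it is closed and $a$-Lipschitz in $y$, and $aR/r(t)^2$-semiconvex on $B_r(t)\times\{\|y\|\le R\}$ whenever $R\ge r(t)$. A *position with constant* $a\ge1$ is a quadruple $(r,\Phi,\beta,F)$ in which $\Phi$ is $a$-regular, $1/a\le\beta\le1$, $F$ is a Lipschitz function on $\mathbb R^k$, and for $t\in\Omega_r$
$$F(t)=\inf_y[\Phi(t,y)+\beta\|y\|],\qquad \Phi(t,y)+\tfrac12\beta\|y\|\ge F(t)-ar(t). \tag{3}$$
The infimum may then be restricted to $\|y\|\le Ar(t)$, where $A=4a^2$. Hence $F$ is $C(a)/r(t)$-semiconvex on $B_r(t)$. Replacing $r$ by $\kappa r$, with $\kappa\le1$, gives a position with constant $a/\kappa$.

The next lemma replaces the norm in (3) by a function to which (C) applies. This keeps all subgradients in $X$.

LEMMA 2. *Given a position with constant $a$, and $0<\tau\le1$, there is $\Phi_1=\Phi+N$ with these properties.*

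(i) *On each bounded set, $N(t,\cdot)$ is the maximum of finitely many affine functions with slopes in $X$ of norm at most $\beta$.*

(ii) *$\Phi_1(t,y)\ge F(t)-\tau(r(t)+\|y\|)$, and $\inf\{\Phi_1(t,y):\|y\|\le Ar(t)\}\le F(t)$.*

(iii) *$\Phi_1$ and its envelopes $\Phi_1^\mu$ in $y$, for $\mu\ge2\tau$, are regular with a constant depending only on $a$.*

*Proof.* Fix $t_0\in\Omega_r$. By (A) there is $x\in X$ with $\|x\|\le\beta$ and $\Phi(t_0,\cdot)+x\ge F(t_0)-\tau r(t_0)/2$. Near $t_0$ the function $\Phi(\cdot,y)$ is bounded and semiconvex with constants $O(1+\|y\|)$, so it is Lipschitz with a constant of the same order. Hence on a neighbourhood of $t_0$ we have $|t-t_0|^2/r(t_0)\le r(t)$ and, for all $y$,
$$\Phi(t,y)+x(y)-|t-t_0|^2/r(t_0)\ge F(t)-\tau(r(t)+\|y\|).$$
Cover each compact set $\{2^{-n-1}\le r\le2^{-n}\}$ by finitely many such neighbourhoods centred in it. With the resulting pairs $(t_i,x_i)$ put
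$$N(t,y)=\sup_i\,[x_i(y)-|t-t_i|^2/r(t_i)].$$
Then $-\beta\|y\|-r\le N\le\beta\|y\|$, and (ii) holds.

The $i$th term matters at $(t,y)$ only if $|t-t_i|^2\le(2\|y\|+r(t))r(t_i)$. Since $r$ is $\frac14$-Lipschitz, this forces
$$1/r(t_i)\le2(r(t)+\|y\|)/r(t)^2 .$$
This proves (i) and the regularity of $\Phi_1$. By (ii), the infimum defining $\Phi_1^\mu(t,y)$ may be restricted to $\|y'\|\le4\|y\|+(2A+2)r(t)$, which gives the rest of (iii). ∎

For a unit vector $u$ write $\Delta_sF(z;u)=[F(z+su)-F(z)]/s$. We say that $F$ is *$\varepsilon$-convex* on a ball if $\Delta_sF(z;u)\le\Delta_{s'}F(z;u)+\varepsilon$ whenever $0<s\le s'$ and $z$, $z+s'u$ lie in the ball. For a subspace $V$, we say that $F$ is *$(V,\varepsilon)$-flat* on a ball if, for some $\lambda\in V$, the function $F(t)-\lambda\cdot t$ is $\varepsilon$-Lipschitz on every section of the ball parallel to $V$.

Let $\rho$ be a scale. We call $F'$ an *$(\varepsilon,\rho)$-perturbation* of $F$ if $|F'-F|\le\varepsilon\rho$ on $\mathbb R^k$ and
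$$\Delta_sF'(z;u)\le\Delta_{s'}F'(z;u)+\varepsilon\qquad(0<s\le s'\le\rho(z)).$$
In that case $|\Delta_sF'-\Delta_sF|\le3\varepsilon$ for $s\ge\rho(z)$, and so for all $s$
$$\Delta_sF'(z;u)\le\Delta_{\max(s,\rho(z))}F(z;u)+4\varepsilon .$$
These two inequalities give:

(D) $\operatorname{Lip}F'\le\operatorname{Lip}F+4\varepsilon$. If $F$ is $\varepsilon_0$-convex, or $(V,\varepsilon_0)$-flat, on a ball $Q$, then $F'$ has the same property with $\varepsilon_0+7\varepsilon$ on the concentric ball whose radius is smaller by $\max_Q\rho$.

We come to the main lemma. It produces exact subgradients on a set $Z$ which passes through the corners of $F$ that surround a prescribed slope.

LEMMA 3. *Let $L\ge1$ and $0<\delta\le1$. There are $\nu>0$ and $C$, depending only on $k,L,\delta$, with the following property.*

*Let $(r,\Phi,\beta,F)$ be a position with constant $a$ and $\operatorname{Lip}F\le L$, and let $0<\varepsilon\le\nu$. Consider a disjoint family of balls, locally finite in $\Omega_r$. For each ball $Q$, of radius $\ell$, suppose that $r\le3\ell$ on $Q$, that $F$ is $(V,\varepsilon)$-flat on $Q$ for some $V$ with $\dim V<k$, and that a vector $c\in W=V^\perp$ with $|c|\le L$ is given.*

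*Let $\rho=\kappa r$, where $\kappa$ is sufficiently small in terms of $k,L,\delta,a,\varepsilon$. Then there are a function $\Phi_1$ as in Lemma 2, a relatively closed $Z\subset\Omega_r$, a map $q:\mathbb R^k\to Y$, and a position $(r',\Phi',\beta',F')$ with constant $a'=a'(k,L,\delta,a,\varepsilon,\kappa)$, such that:*

(i) *$\Omega_{r'}=\Omega_r\setminus Z$, $r'\le\min(\rho,\operatorname{dist}(\cdot,Z))$, $\beta'\le\beta/2$, $\operatorname{Lip}q\le a'$, $\|q\|\le a'r$, and $\Phi'(t,y)=\Phi_1(t,y+q(t))$. For $t\in Z$, $\Phi_1(t,\cdot)$ has a subgradient of norm at most $\beta'$ at $q(t)$.*

(ii) *$F'$ is a $(C\varepsilon,\rho)$-perturbation of $F$.*

(iii) *Suppose $z\in\Omega_r$ is within $\ell/100$ of the centre of $Q$, and*
$$F(z+w)\ge F(z)+c\cdot w+2\delta|w|-\nu\rho(z)\qquad(w\in W,\ |w|\le\ell/4). \tag{4}$$
*Then there is $w\in W$ with $|w|\le\ell/4$, $z+w\in Z$ and*
$$F'(z+w)\le F'(z)+c\cdot w+\delta|w| . \tag{5}$$

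*Proof.* Constants $C$ depend only on $k,L,\delta$. We choose a constant $K_1$ large compared with them, then $\nu$ small, and finally $\kappa\le\varepsilon$ small.

Put $b=\varepsilon\kappa/A$, so that $bAr=\varepsilon\rho$. Apply Lemma 2 with $\tau=b/2$, and let $\Phi_2=\Phi_1^{5b}$. Then
$$\Phi_1\ge\Phi_2\ge F-\varepsilon\rho-\tfrac12b\|y\|,\qquad \inf_{b\|y\|\le\varepsilon\rho}\Phi_1\le F,\qquad \Phi_2(\cdot,0)\le F+5\varepsilon\rho. \tag{6}$$
On $B_r(t)\times\{\|y\|\le K_1Ar(t)\}$ both functions are semiconvex with a constant independent of $\kappa$. Hence, for small $\kappa$,
$$\Phi_1,\Phi_2\ \text{ are }\ \varepsilon/\rho(t)\text{-semiconvex on }B_r(t)\times\{b\|y\|\le K_1\varepsilon\rho(t)\}. \tag{7}$$

We first locate the corners. Fix $Q$, take its centre as origin, and write $t=v+w$ with $v\in V$, $w\in W$. Let $g(t)=F(t)-(\lambda+c)\cdot t$, with $\lambda$ as in the definition of flatness. For $|v|\le\ell/8$ and $\theta\in W$ put
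$$g_v^*(\theta)=\max_{|w|\le\ell/8}[\theta\cdot w-g(v+w)],$$
and let $\gamma_0(v)$ be the average of $\nabla g_v^*$ over $\{|\theta|\le\delta\}$. Thus $\gamma_0(v)$ is an average of maximizers. Since $|g_v^*-g_{v'}^*|\le\varepsilon|v-v'|$, the divergence theorem gives $\operatorname{Lip}\gamma_0\le k\varepsilon/\delta\le1$. Extend $\gamma_0$ to $V$ with the same Lipschitz constant.

Let $r_0$ be a scale on $V$ comparable to, and at most, $r(v+\gamma_0(v))/300$. Put $\sigma=\kappa r_0$, and let $\gamma$ be the smoothing of $\gamma_0$ at scale $\sigma$. Let $S=\{v\in\Omega_\sigma:|v|\le\ell/100\}$, so that $S^+\subset\{|v|\le\ell/50\}$. For $v\in S^+$ call $\{w:|w-\gamma(v)|\le\sigma(v)\}$ the *window* at $v$. On it $\rho(v+w)$ is comparable to $\sigma(v)$. Define
$$\omega(v,w)=10L\,|w-\gamma(v)|^2/\sigma(v).$$
The first derivatives of $\gamma$ and $\sigma$ are at most $C\varepsilon$, and the second at most $C\varepsilon/\sigma$. So on the windows
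$$|D_v\omega|\le C\varepsilon,\qquad D^2\omega\ge(10L|dw|^2-C\varepsilon|dv|^2)/\sigma. \tag{8}$$
Taking minima over the window at $v$, put
$$m(v)=\min_w[g(v+w)+\omega(v,w)],$$
$$\Psi(v,y)=\min_w[\Phi_2(v+w,y)-(\lambda+c)\cdot(v+w)+\omega(v,w)].$$

We check the hypotheses of Lemma 1. The function $\Psi(v,\cdot)$ is $5b$-Lipschitz. It is $\sigma(Y,X)$-lower semicontinuous on bounded sets, because the window is compact and $\Phi_2$ is continuous in $t$ uniformly for bounded $y$. By (6),
$$\Psi(v,0)\le m+C\varepsilon\sigma,\qquad \Psi(v,y)\ge m-C\varepsilon\sigma-\tfrac12b\|y\| .$$

Now let $v\in B_\sigma(v_0)\subset S^+$ and $b\|y\|\le K_1\varepsilon\sigma(v_0)$. Then $|\Phi_2-F|\le CK_1\varepsilon\sigma\le\sigma$ on the window, and $g$ is $2L$-Lipschitz in $w$. Comparison with $w=\gamma(v)$ shows that all minimizers, for $\Psi$ and for $m$, satisfy $|w-\gamma(v)|\le\sigma(v)/2$. Both minima may therefore be taken over the fixed ball $|w-\gamma(v_0)|\le\frac34\sigma(v_0)$. By (7) and (8), the expression minimized in $\Psi$ becomes convex in $(v,w,y)$ on adding $C\varepsilon|v|^2/\sigma(v_0)$. Hence $\Psi$ is $C\varepsilon/\sigma(v_0)$-semiconvex for these $(v,y)$. By flatness and (8), $m$ is $C\varepsilon$-Lipschitz on $B_\sigma(v_0)$.

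Lemma 1, with $\eta=C\varepsilon$, gives $p:V\to Y$ satisfying (2) on $S$, with
$$b\operatorname{Lip}p\le C\varepsilon,\qquad b\|p\|\le C\varepsilon\sigma .$$
Let $Z_Q$ consist of all $v+w$ such that $v\in S$ and $w$ is a minimizer for $\Psi(v,p(v))$. Let $Z=\bigcup Z_Q$. By continuity and local finiteness, $Z$ is closed in $\Omega_r$. If $v+w\in Z_Q$, the element $x$ in (2) is a subgradient of the convex function $\Phi_2(v+w,\cdot)$ at $p(v)$. By (B) it is also a subgradient of $\Phi_1(v+w,\cdot)$, and the two functions agree at $p(v)$.

We now build the new position. On each $Q\cap\Omega_r$ put
$$q_0(t)=\bigl(1-\operatorname{dist}(t,Z_Q)/\rho(t)\bigr)_+\,p(v),$$
and put $q_0=0$ elsewhere. Let $r'$ be a scale comparable to, and at most, $\min(\rho,\operatorname{dist}(\cdot,Z))$. Let $q$ be the smoothing of $q_0$ at scale $r'$. Then
$$b\operatorname{Lip}q\le C\varepsilon,\qquad b\|q\|\le C\varepsilon\rho,\qquad q(v+w)=p(v)\ \text{ on }Z_Q. \tag{9}$$
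For $\mu=4b$ and $\mu=8b$ define
$$F_\mu(t)=\inf_y[\Phi_1(t,y)+\mu\|y-q(t)\|]$$
on $\Omega_r$, and $F_\mu=F$ elsewhere. By (6) and (9), $|F_\mu-F|\le C\varepsilon\rho$, and the infimum may be restricted to $b\|y\|\le C\varepsilon\rho(t)$.

On $B_\rho(z)$, replacing $q(t)$ by $q(z)$ changes $F_\mu$ by at most $C\varepsilon|t-z|$. The infimum can still be restricted in the same way, so by (7) the result is $\varepsilon/\rho(z)$-semiconvex. Hence each $F_\mu$ is a $(C\varepsilon,\rho)$-perturbation of $F$, and is $C$-Lipschitz by (D).

On $Z$ both functions equal $\Phi_1(t,q(t))$, since the subgradient found there has norm at most $4b$. Therefore $F_{8b}-F_{4b}\le Cr'$. Put $\beta'=8b$, $F'=F_{8b}$ and $\Phi'(t,y)=\Phi_1(t,y+q(t))$. The last inequality gives (3). Also $\Phi'$ is regular, since $\|q\|\le CAr$ and $\|D^2q\|\le C\varepsilon/(br')$. This proves (i) and (ii).

Finally let $z=v_0+w_0$ satisfy (4). All the maximizers averaged in $\gamma_0(v_0)$ lie within $\nu\rho(z)/\delta$ of $w_0$. Hence $v_0\in S$ and $|w_0-\gamma(v_0)|\le C\nu\sigma(v_0)$. For small $\nu$, the point $w_0$ is in the window and $|D_w\omega(v_0,w_0)|\le\delta/2$. Choose $z+w\in Z_Q$ with $w\in W$. Then $|w|\le2\sigma(v_0)\le\ell/4$.

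The function $\Psi(v_0,\cdot)$ is convex for $b\|y\|\le K_1\varepsilon\sigma(v_0)$, so (2) holds on that whole set. There it gives
$$\Phi_1(z,y)+4b\|y-p(v_0)\|\ge F'(z+w)-c\cdot w+\omega(v_0,w_0+w)-\omega(v_0,w_0).$$
The last difference is at least $-\delta|w|/2$. By (9), the left side is at most $\Phi_1(z,y)+8b\|y-q(z)\|+C\varepsilon|w|$. Taking the infimum over $y$ gives (5). ∎

We call an application of Lemma 3 a *step*. A position is *$(j,\varepsilon)$-flat* if on each ball $B_r(t)$, $t\in\Omega_r$, the function $F$ is $(V,\varepsilon)$-flat for some $V$ of dimension $j$. For $j=0$ this is no restriction.

LEMMA 4. *Let $j<k$, $L\ge1$ and $0<\varepsilon'\le1$. There is $\varepsilon>0$, depending only on $k,L,\varepsilon'$, with the following property. A $(j,\varepsilon)$-flat position with constant $a$ and $\operatorname{Lip}F\le L-1$ can be changed, by steps and by shrinking the scale by constant factors, into a $(j+1,\varepsilon')$-flat position with $\operatorname{Lip}F\le L$. The number of steps and all their constants depend only on $k,L,\varepsilon',a$.*

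*Proof.* Let $\delta$ be a small multiple of $\varepsilon'$, the factor depending only on $k$. Shrink $r$ so that $F$ is $\varepsilon$-convex on every $B_r(t)$.

Take a maximal set of points $t_i\in\Omega_r$ whose balls of radius $r(t_i)/1000$ are disjoint. The balls of radius $r(t_i)/200$ cover $\Omega_r$. The balls $B_r(t_i)$ are locally finite in $\Omega_r$ and fall into at most $C(k)$ disjoint subfamilies. Let $Q_i=B_{r/2}(t_i)$, and let $V_i$ be the subspace belonging to $B_r(t_i)$. In the ball of radius $L$ of each $W_i=V_i^\perp$ choose a $\delta$-net, all these nets having the same cardinality.

Perform one step for each subfamily and each index of the nets, with the balls $Q_i$ and the corresponding net points as the vectors $c$. The number $n$ of steps depends only on $k,L,\delta$. Take $\kappa\le1/(3n)$ in every step. By (D), flatness and approximate convexity persist on every $Q_i$, and each step multiplies the error by a factor depending only on $k,L,\delta$. We can thus choose $\varepsilon$, independently of $a$, so that all these errors, and the sum of the errors in (ii), are at most $\varepsilon^*=\frac14\min(\nu,\delta)$. All Lipschitz constants stay at most $L$. Let $\hat F$ and $\hat r$ belong to the last position.

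We claim that this position is $(j+1,\varepsilon')$-flat for the scale $\kappa'\hat r$, if $\kappa'$ is small. Let $z\in\Omega_{\hat r}$, and choose $Q=Q_i$, of radius $\ell$, with centre within $\ell/100$ of $z$. Let $\Theta$ be the closed convex hull of the projections onto $W=W_i$ of the gradients of $\hat F$ in $B_{\kappa'\hat r}(z)$. By John's theorem, either $\Theta$ has width at most $C(k)\delta$ in some direction $u\in W$, or it contains a ball of radius $6\delta$. In the first case $\hat F$ is $(V_i+\mathbb Ru,\varepsilon')$-flat on $B_{\kappa'\hat r}(z)$, as required.

In the second case there is a net point $c$ such that, for each unit $u\in W$, some $z_u\in B_{\kappa'\hat r}(z)$ has $(\nabla\hat F(z_u)-c)\cdot u\ge4\delta$. Put $s=4L\kappa'\hat r(z)/\delta$. For small $\kappa'$, the semiconvexity of $\hat F$ at $z_u$ and its Lipschitz bound give $\Delta_s\hat F(z;u)\ge c\cdot u+3\delta$. By $\varepsilon^*$-convexity,
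$$\hat F(z+w)\ge\hat F(z)+c\cdot w+(3\delta-\varepsilon^*)|w|\qquad(w\in W,\ s\le|w|\le\ell/4). \tag{10}$$

Let $F,F',\rho,r',Z$ now refer to the step that used $Q$ and $c$. Then
$$|\hat F-F|\le\varepsilon^*\rho,\qquad |\hat F-F'|\le\varepsilon^*r' .$$
Inequality (4) follows from (10) when $|w|\ge s$. When $|w|<s$ it follows from $\operatorname{Lip}F\le L$, provided $\kappa'$ is small. So there is $z+w\in Z$ satisfying (5). Since $|w|\ge r'(z)\ge s$ and $r'(z+w)=0$, we obtain
$$\hat F(z+w)\le\hat F(z)+c\cdot w+(\delta+\varepsilon^*)|w|,$$
which contradicts (10). ∎

The constant of the position has by now become very large. The last lemma returns to a normal function whose constants do not depend on it.

LEMMA 5. *There is $\varepsilon>0$, depending only on $k$, such that the following holds for every $(k,\varepsilon)$-flat position with constant $a$. There are $\Phi_1$ as in Lemma 2, a scale $r'\le r$ with $\Omega_{r'}=\Omega_r$, a function $\bar F$, and a map $q$ with $\operatorname{Lip}q\le C(k,a)$ and $\|q\|\le C(k,a)r$, such that*
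$$\Phi'(t,y)=\Phi_1^4(t,y+q(t))-\bar F(t)$$
*is $(\frac14,\frac12)$-normal for $r'$.*

*Proof.* Here $C$ depends only on $k$, and $C_a$ only on $k$ and $a$. Let $\rho=\kappa r$, with $\kappa$ small in terms of $k,a,\varepsilon$. Apply Lemma 2 with $\tau=\varepsilon\kappa/A$, and put $\Phi_2=\Phi_1^4$. By continuity there is a Borel map $\xi$ on $\Omega_r$, locally taking finitely many values, with
$$\|\xi(z)\|\le2Ar(z),\qquad |\Phi_2(z,\xi(z))-F(z)|\le3\varepsilon\rho(z).$$

Let $0\le\psi\le1$ be smooth and even, equal to 1 for $|z|\le\frac14$ and to 0 for $|z|\ge\frac12$. Let $\varphi_0$ be the probability density proportional to $\psi(\kappa z)(1+|z|^2)^{-k-2}$, and put
$$\varphi(t,z)=\rho(t)^{-k}\varphi_0\bigl((z-t)/\rho(t)\bigr).$$
This density is supported in $B_{r/2}(t)$. It has mean $t$ and variance $m_2\rho(t)^2$, with $m_2\le C$. Differentiation gives
$$|D_t^2\varphi|\le C\rho(t)^{-2}(\varphi+\varphi^*),\qquad\text{where }\varphi^*\ge0,\quad\int\varphi^*dz\le C\kappa^4. \tag{11}$$
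The term $\varphi^*$ accounts for the region $r/4\le|z-t|\le r/2$, where the cutoff acts. Define
$$q(t)=\int\varphi(t,z)\xi(z)\,dz,\qquad \bar F(t)=\int\varphi(t,z)\Phi_2(z,\xi(z))\,dz,$$
and $q=0$ off $\Omega_r$. Then $\|q\|\le CAr$ and $\operatorname{Lip}q\le CA/\kappa$. Flatness gives $|\bar F-F|\le C\varepsilon\rho$, so Lemma 2(ii) yields
$$\Phi'(t,y)\ge-C\varepsilon\rho(t)-\tfrac14\|y\|. \tag{12}$$

Fix $(t_0,y_0)$, and let $\Lambda=C_a(r(t_0)+\|y_0\|)/r(t_0)^2$. The function $\Phi_2+\Lambda|t-t_0|^2$ is continuous and convex on the product of $B_r(t_0)$ and an open ball containing $y_0+q(t_0)$ and $\xi(B_r(t_0))$. For small $\kappa$ we have $\Lambda\rho^2\le\varepsilon\rho+\|y_0\|$ at $t_0$. Let $\alpha$ be a continuous affine function supporting this convex function at $(t_0,y_0+q(t_0))$. Its slope $x\in Y^*$ in the second variable has norm at most 4. Put
$$e(z)=\Phi_2(z,\xi(z))+\Lambda|z-t_0|^2-\alpha(z,\xi(z))\ge0 .$$
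Since $\alpha(t,q(t))=\int\varphi(t,z)\alpha(z,\xi(z))\,dz$, we have near $(t_0,y_0)$
$$\Phi'(t,y)\ge x(y)+m_2\Lambda\rho(t)^2-\int\varphi(t,z)e(z)\,dz, \tag{13}$$
with equality at $(t_0,y_0)$. For $y_0=0$ the equality gives $\Phi'(t_0,0)\le C\varepsilon\rho(t_0)$. In general, together with (12), it gives
$$\int\varphi(t_0,z)e(z)\,dz\le C(\varepsilon\rho(t_0)+\|y_0\|). \tag{14}$$

On $B_r(t_0)$ the nonnegative function $e$ is within $C_a(r(t_0)+\|y_0\|)$ of an affine function. By (14) and reflection in $t_0$, it is therefore bounded there by $C_a(r(t_0)+\|y_0\|)$. Take $\kappa$ so small that $C_a\kappa^3\le\varepsilon$. Then (11) and (14) show that the second $t$-derivative at $t_0$ of the right side of (13) has norm at most $C(\varepsilon\rho+\|y_0\|)/\rho^2$.

A continuous function with a local affine support at every point is convex. Hence $\Phi'$ is $C(\varepsilon\rho(t)+R)/\rho(t)^2$-semiconvex on $B_\rho(t)\times\{\|y\|\le R\}$. Put $r'=c_0\rho$, where $c_0\le1$ and $Cc_0^2\le\frac12$, and choose $\varepsilon$ with $C\varepsilon\le c_0/4$. Then $\Phi'$ is $(\frac14,\frac12)$-normal. ∎

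THEOREM 1. *P(k) holds for every $k$, with $C_k$ independent of $E$.*

*Proof.* Assume P(j) for $j<k$. Replacing $\Phi$ by $\eta^{-1}\Phi(t,\eta y/b)$, we may take $\eta=b=1$. Put $F(t)=\inf_y[\Phi(t,y)+\|y\|]$ on $\Omega_r$ and $F=0$ elsewhere. Then $|F|\le r$, and $F$ is $C/r(t)$-semiconvex on $B_r(t)$. So $F$ is $C$-Lipschitz, and $(r,\Phi,1,F)$ is a position with constant 8.

Starting from the number $\varepsilon_k$ of Lemma 5, determine $\varepsilon_{k-1},\dots,\varepsilon_0$ by Lemma 4, allowing the Lipschitz bound to grow by 1 from each $j$ to the next. These numbers do not depend on the constants of the positions. Apply Lemma 4 for $j=0,\dots,k-1$, and then Lemma 5.

Let $q_0$ be the sum of all the maps $q$ used. The numbers $\beta$ have sum at most 2. We obtain a scale $r_1\le r$ and a $(\frac14,\frac12)$-normal function $\Phi^{(1)}$. By Lemma 3(i), (B) and (C), they have the following properties, with $C$ depending only on $k$.

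(a) $\operatorname{Lip}q_0\le C$ and $\|q_0\|\le Cr$.

(b) If $t\in\Omega_r\setminus\Omega_{r_1}$, then $\Phi(t,\cdot)$ has a subgradient of norm at most 2 at $q_0(t)$.

(c) For $t\in\Omega_{r_1}$ and $R>0$ there is a compact subset $H_0$ of the ball of radius 2 in $X$ with this property. If $\|y\|\le R$, $\|x\|\le2$, and $x$ is a subgradient of $\Phi^{(1)}(t,\cdot)$ at $y$, then $\Phi(t,\cdot)$ has a subgradient in $x+H_0$ at $y+q_0(t)$.

Rescale and repeat. This gives decreasing scales $r_n$, functions $\Phi^{(n)}$ which are $(4^{-n},2^{-n})$-normal, and maps $q_n$ with $\operatorname{Lip}q_n\le C2^{-n}$ and $\|q_n\|\le C2^{-n}r_n$. At the $n$th stage the number 2 in (b) and (c) becomes $2^{1-n}$. Put $p=\sum q_n$, which satisfies the required bounds.

If $t\in\Omega_{r_n}\setminus\Omega_{r_{n+1}}$, then $q_m(t)=0$ for $m>n$. So (b), followed by $n$ applications of (c), gives a subgradient of norm at most 4 at $p(t)$.

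If $t$ lies in every $\Omega_{r_n}$, apply P(0) to $\Phi^{(n)}(t,\cdot)$ and then use (c), with $R$ independent of $n$. We get subgradients $x_n$ of $\Phi(t,\cdot)$, of norm at most 4, at points tending to $p(t)$, with
$$\operatorname{dist}(x_n,H_0+\dots+H_{n-1})\le2^{2-n}.$$
Each $H_m$ is compact and lies in the ball of radius $2^{1-m}$. Hence a subsequence of $(x_n)$ converges in norm in $X$, and its limit is a subgradient at $p(t)$. ∎

THEOREM 2. *Let $h$ be a closed function on $Y$, finite on a relatively open convex subset $D$ of a finite-dimensional affine subspace. Let $S\subset D$ be compact and $\varepsilon>0$. Then there are $v:S\to Y$ and a bounded map $s:S\to X$ such that, for all $t,t'\in S$,*
$$s(t)\in\partial h(v(t)),\qquad \|v(t)-v(t')-(t-t')\|\le\varepsilon\|t-t'\|, \tag{15}$$
$$\|v(t)-t\|\le\varepsilon,\qquad \|s(t)\|\,\|v(t)-t\|\le\varepsilon,\qquad |h(v(t))-h(t)|\le\varepsilon. \tag{16}$$

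*Proof.* Identify the affine subspace with $\mathbb R^k$. Take a scale $r_0$ which is positive on $S$ and has compact support in $D$. On this support $h$ is $\eta$-Lipschitz for some $\eta>0$. Let $r=\kappa r_0$, which is bounded away from zero on $S^+$.

By (A) and Dini's theorem, $h^{b/2}\ge h-\eta r$ on $S^+$ for all large $b$. Lemma 1 therefore applies to $m=h$ and the convex function $\Psi(t,y)=h^{5b}(t+y)$. Put $v(t)=t+p(t)$, and let $s(t)$ be the element $x$ in (2). By (B), $s(t)\in\partial h(v(t))$ and $h(v(t))=\Psi(t,p(t))$.

Since $b\|p\|\le K\eta r$, the last two quantities in (16) are at most $(5K+1)\eta r(t)$. Also $\operatorname{Lip}p\le K\eta/b$. It remains to choose $\kappa$ small and then $b$ large. ∎

To compare this with [16], suppose that $d=h'(y;u)$ is finite. Take $S=\{y+\lambda u:\tau\le\lambda\le2\tau\}$ with $\tau$ small, and take $\varepsilon$ much smaller than $\tau$. By (16), $h(y')\ge h(t)+s(t)(y'-t)-2\varepsilon$ for all $y'$. The choice $y'=t\pm\tau u/2$ shows that $s(t)(u)$ is close to $d$. The quantities $\|v(t)-y\|$ and $|s(t)(v(t)-y)|$ are also small. Thus Taylor's three estimates hold at every point of a Lipschitz arc almost parallel to $u$.

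COROLLARY 1. *Let $M$ be a nonempty closed bounded convex subset of a real Banach space $E$, let $G\subset E^*$ be a finite-dimensional subspace, and let $\varepsilon>0$. There is a positively homogeneous $T:G\to E^*$ such that every $Tf$ attains its supremum on $M$, and*
$$\|Tf-Tg-(f-g)\|\le\varepsilon\|f-g\|\qquad(f,g\in G).$$

*Proof.* Apply Theorem 2, with $\varepsilon/3$, to the support function of $M$ on $Y=E^*$ and the unit sphere $S$ of $G$. A subgradient at $v(f)$ is a point of $M$ at which $v(f)$ attains its supremum. Put $Tf=\|f\|\,v(f/\|f\|)$ and $T0=0$. The estimate follows from (15), (16) and the inequality $\bigl\|f/\|f\|-g/\|g\|\bigr\|\le2\|f-g\|/\|g\|$. ∎

In particular the norm-attaining functionals contain almost isometric copies of every finite-dimensional subspace of $E^*$. These copies may have to have corners.

THEOREM 3. *There is an equivalent norm on $c_0$ for which every $C^1$ curve of nonzero norm-attaining functionals lies on a ray from the origin.*

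*Proof.* Let $(e_n)$ be the unit vectors. List the pairs $(e_j-\lambda e_i,\ \pm e_i)$, with $i\ne j$ and $\lambda$ rational, each infinitely often. Multiply the $n$th pair by a positive number to obtain $(a_n,b_n)$ with $\sum\max(\|a_n\|_\infty,\|b_n\|_\infty)\le\frac14$. On $\ell^1$ put
$$N(f)=\sum_n\max\{|f_n|,\ |f_n-f(a_n)|,\ |f_n-f(b_n)|\}.$$
This is an equivalent weak\* lower semicontinuous norm, so it is dual to an equivalent norm on $c_0$. Its $n$th term is $|f_n-m_n(f)|+l_n(f)$, where $m_n(f)$ and $l_n(f)$ are the midpoint and half-length of the smallest interval containing $0$, $f(a_n)$ and $f(b_n)$.

Suppose $x\in c_0$ is a subgradient of $N$ at $f$, and $f_n\ne m_n(f)$. Moving $f_n$ a small distance $\tau$ towards $m_n(f)$ changes all the $m_i$ and $l_i$ together by at most $\tau/2$. It therefore lowers $N$ by at least $\tau/2$, so $|x_n|\ge\frac12$. Hence a norm-attaining $f$ satisfies
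$$f_n=m_n(f)\quad\text{for all large }n. \tag{17}$$

Let $f(t)$ be a $C^1$ curve of nonzero norm-attaining functionals which does not lie on a ray. On some interval, for some $i\neq j$, both $f_i$ and $(f_j/f_i)'$ are nowhere zero. By Baire's theorem, (17) holds on an open subinterval for all $n\ge n_0$, with $n_0$ fixed. At some point $t_0$ of this subinterval, $f_j/f_i$ takes a rational value $\lambda$.

Choose $n\ge n_0$ belonging to $i,j,\lambda$, with the sign that makes $f(t_0)(b_n)>0$. Near $t_0$,
$$2f_n(t)=f(t)(b_n)+\min\{0,f(t)(a_n)\}.$$
But $f(t)(a_n)$ vanishes at $t_0$ with nonzero derivative. So $f_n$ is not differentiable at $t_0$, a contradiction. ∎

REMARKS. The subgradients in Theorem 2 cannot in general be chosen continuously, as $h(t)=|t|$ on the real line shows. The constants $C_k$ given by the proof grow very quickly, and we do not know whether they can be taken independent of $k$.

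The average $\gamma_0$ in Lemma 3 is the functional Steiner point used by Sellke [14]. The induction on the number of flat directions in Lemma 4 is in the spirit of quantitative stratification [4]. The norm in Theorem 3 shares with Read's construction [12] the device of perturbing the norm by a summable series indexed by a countable family of test vectors.
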